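\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\title{How Often Can a Single Function Be Hard\\ in Stochastic Non-Convex Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth functions that satisfy the Restricted Secant Inequality (RSI), or Quasar-Convexity with Quadratic Growth (QC+QG), are harder to minimize from noisy gradients than strongly convex ones. The known proofs use a different function for each horizon. We ask at how many horizons one fixed function can be hard. We determine the optimal logarithmic density of the horizons at which the error exceeds the strongly convex rate by a given large factor. In dimension $d\ge3$, this density can reach $\min\{1,(d-2)/4\}$ under RSI and $\min\{1,(d-2)/2\}$ under QC+QG, and no more. In particular, dimension six is critical for RSI. For $d\le5$, one method attains the strongly convex rate on every function at a positive fraction of the horizons, with no dependence on the condition number $\kappa$. For $d\ge6$, a single function can impose a penalty at every small accuracy, and the largest such penalty is $\tilde\Theta(\kappa^{(d-6)/(d+2)})$. For QC+QG the critical dimension is four. The upper bounds come from a cutting-plane method that turns each period of slow progress into a loss of volume.
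\end{abstract}

\section{Overview and Main Contributions}\label{sec:intro}

Many analyses of non-convex optimization replace convexity by an inequality between the current point and the minimizer. We consider the problem
\[
\min_{x\in\R^d} f(x),
\]
where $f$ has an $L$-Lipschitz gradient and a unique minimizer $z$, with value $f^*$. The learner receives $T$ unbiased gradients of variance at most $\sigma^2$. For $0<\mu\le L$ and $\tau\in(0,1]$, the conditions of interest require, for all $x$,
\begin{align*}
(\mu\text{-RSI})&:\quad \langle\nabla f(x),x-z\rangle\ge\mu\norm{x-z}^2,\\
(\tau\text{-QC})&:\quad \langle\nabla f(x),x-z\rangle\ge\tau(f(x)-f^*),\\
(\mu\text{-QG})&:\quad f(x)-f^*\ge\tfrac\mu2\norm{x-z}^2 .
\end{align*}
Let $\kappa=L/\mu$. We call the ratio of the expected error to the strongly convex rate $\sigma^2/(\mu T)$ the \emph{penalty}. \citet{saad} showed that Stochastic Gradient Descent (SGD) has penalty $O(\kappa)$ under RSI and $O(\tau^{-2})$ under QC+QG. They matched these bounds up to logarithms when $d$ is at least of order $\log\kappa$ or $\log(1/\tau)$.

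Their lower bound hides a narrow well around the minimizer. The size of the well depends on $T$, and the function becomes easy once the well is found. The dimension, unusually, does not depend on $T$. So nothing prevents us from putting a second well inside the first, a third inside the second, and so on. Can one function stay hard at every horizon in this way? If it cannot, how often can it be hard?

\paragraph{The Cost of Hiding a Well.}
The answer involves two numbers:
\begin{equation}\label{eq:params}
\begin{aligned}
\text{RSI:}&\qquad \gamma=\tfrac{d-2}{4},\qquad A=\kappa^{(d-2)/(d+2)};\\
\text{QC+QG:}&\qquad \gamma=\tfrac{d-2}{2},\qquad A=\min\{\tau^{-2},\kappa^{(d-2)/2}\}.
\end{aligned}
\end{equation}
Here is the intuition. Hide a well in a region that is $q$ times wider. While the well is hidden the error does not fall, so the penalty grows linearly in $T$. It can reach $q^{2\gamma}$, and the class allows this peak to be as large as $A$. The hard period therefore lasts for $2\gamma\log q$ doublings of $T$. But finding the well improves the learner's knowledge of $z$ by a factor $q$, which normally takes $q^2$ times more queries. The next peak comes only after $2\log q$ doublings. This suggests that a fraction $\gamma$ of the horizons is hard. We prove that nested wells achieve this fraction, and that no function of any shape does better.

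\paragraph{Main Results.}
Fractions of horizons are measured on a logarithmic scale.

\begin{theorem}[Informal]\label{thm:inf1}
Let $d\ge3$. For the best method and the worst fixed function, the fraction of horizons with penalty larger than $B$ is
\[
\min\Big\{1,\ \gamma\Big(1-\frac{\log B}{\log A}\Big)_+\Big\}\ \pm\ O_d\Big(\frac{\log\log B}{\log B}\Big),
\]
uniformly in $\kappa$ and $\tau$.
\end{theorem}

For example, take a three-dimensional RSI function. However large $\kappa$ is, it can be minimized at the strongly convex rate, up to a universal constant, at $74\%$ of all horizons. The statement is false with $76\%$. When $\gamma$ reaches one, the hard periods merge.

\begin{theorem}[Informal]
Let $\Lambda$ be the largest penalty that one function can impose at all small accuracies. Under RSI, $\Lambda$ is bounded independently of $\kappa$ if and only if $d\le5$, and
\[
\Lambda=\tilde\Theta\big(\kappa^{(d-6)/(d+2)}\big)\qquad\text{for }d\ge6 .
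\]
Under QC+QG, $\Lambda$ is bounded independently of $\kappa$ and $\tau$ if and only if $d\le3$, and
\[
\Lambda=\tilde\Theta\big(\min\{\tau^{-2/(d-2)},\sqrt\kappa\}^{\,d-4}\big)\qquad\text{for }d\ge4 .
\]
\end{theorem}

\paragraph{Paper outline.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lb} gives the definitions and the lower bounds, and Section~\ref{sec:ub} gives the upper bounds. The appendices contain the complete proofs. Throughout, $\log$ has base two, and $c,C$ are positive constants that depend only on $d$ and may change from line to line. The notation $\tilde\Theta$ hides such constants and powers of $\log A$.

\section{Related Work and Classes Comparisons}\label{sec:related}

The closest work is \citet{saad}. We take from it the hidden well and its analysis by divergence decomposition \citep{lattimore}. That paper also gives a one-dimensional algorithm whose penalty under RSI is polylogarithmic, and suggests that dimensional thresholds are intrinsic to these classes. \citet{ou} study Polyak--\L{}ojasiewicz (PL) functions in fixed dimension, and remove the condition number from the noise term for $d\le3$. Our two classes have PL constants of order $\mu/\kappa$ and $\mu\tau^2$, so those bounds do not improve on the penalties of SGD here. Both papers take the worst function separately for each horizon.

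Lower bounds on a fixed instance are classical in learning theory \citep{antos}. \citet{hinderjiang} recently proved such bounds for optimization, including one for stochastic convex problems that nests infinitely many hard instances. Their bounds hold along an infinite sequence of horizons. We also nest, but we ask how dense that sequence can be, which requires a matching algorithm. We know of no earlier result on this question for RSI or QC+QG. The asymptotic theory of averaged SGD \citep{polyak} does not answer it, because that theory linearizes the gradient at $z$. A function with a Lipschitz gradient need not have a Hessian there.

Several components of our algorithm have precedents. Differences of values are estimated by line integrals in \citet{saad} and \citet{ou}, and gradients averaged over a segment are central to \citet{cutkosky}. For selection from noisy comparisons, see \citet{feige} and \citet{dicastro}. \citet{leevaliant} give a cutting-plane method for star-convex functions that uses function values. What we add is a way to keep cuts valid indefinitely under noise, together with an accounting that charges slow progress at one horizon to volume removed at later ones.

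\paragraph{Classes Comparison.}
An $L$-smooth $\mu$-RSI function is $\mu$-QG, by integration along rays from $z$. It is also $(1/\kappa)$-QC, because $f(x)-f^*\le\frac L2\norm{x-z}^2$. Conversely, $\tau$-QC and $\mu$-QG imply $(\tau\mu/2)$-RSI. These conversions lose polynomial factors, and the two classes have different critical dimensions (Table~\ref{tab}).

\begin{table}[t]
\centering
\caption{The limiting fraction of hard horizons, as $B\to\infty$ with $\log B/\log A\to0$, and the penalty $\Lambda$. The entries marked ``polylog'' lie between $c\log A$ and $(\log A)^C$.}
\label{tab}
\medskip
\begin{tabular}{llccccc}
\toprule
&&$d=3$&$d=4$&$d=5$&$d=6$&$d\ge7$\\
\midrule
RSI&fraction&$1/4$&$1/2$&$3/4$&$1$&$1$\\
&$\Lambda$&$O(1)$&$O(1)$&$O(1)$&polylog&$\tilde\Theta(\kappa^{\frac{d-6}{d+2}})$\\
\midrule
QC+QG&fraction&$1/2$&$1$&$1$&$1$&$1$\\
&$\Lambda$&$O(1)$&polylog&$\tilde\Theta(A^{1/3})$&$\tilde\Theta(A^{1/2})$&$\tilde\Theta(A^{\frac{d-4}{d-2}})$\\
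\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lb}

Let $\sF$ be the class of $L$-smooth functions on $\R^d$ with a unique minimizer that are $\mu$-RSI, or the class of those that are $\tau$-QC and $\mu$-QG. Every statement below covers both choices, with $\gamma$ and $A$ as in \eqref{eq:params}.

An \emph{oracle} $\phi$ answers a query $x$ with a fresh draw from a distribution that depends on $x$ and $f$. The answer $g$ satisfies $\E g=\nabla f(x)$ and $\E\norm{g-\nabla f(x)}^2\le\sigma^2$. The \emph{Gaussian oracle} has noise $\mathcal N(0,\sigma^2I/d)$. A \emph{method} specifies, for each $T$, a randomized algorithm that makes at most $T$ queries and returns a point $\hat x_T$. It may use $T,d,L,\mu,\tau,\sigma$, and the algorithms for different $T$ need not be related. Put
\[
\epsilon_T=\E[f(\hat x_T)]-f^*,\qquad \bar\epsilon_T=\sup_{T'\ge T}\epsilon_{T'} .
\]
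Thus $\bar\epsilon_T\le\varepsilon$ means that every budget from $T$ on suffices for accuracy $\varepsilon$.

\begin{definition}
The sets of hard horizons of a method on $(f,\phi)$ are
\[
H_B=\Big\{T:\epsilon_T>\frac{B\sigma^2}{\mu T}\Big\}\ \subseteq\ \bar H_B=\Big\{T:\bar\epsilon_T>\frac{B\sigma^2}{\mu T}\Big\}.
\]
The lower and upper densities $\underline\delta(H)$ and $\overline\delta(H)$ of a set $H\subseteq\mathbb N$ are the lower and upper limits of $\frac1{\ln N}\sum_{T\in H,\,T\le N}\frac1T$ as $N\to\infty$. The persistent penalty is
\[
\Lambda=\inf_{\text{method}}\ \sup_{f\in\sF,\ \phi}\ \liminf_{T\to\infty}\frac{\mu T\bar\epsilon_T}{\sigma^2}.
\]
\end{definition}

We use $\bar\epsilon_T$ in $\Lambda$ so that a method gets no credit for cycling through guesses and being right at isolated horizons. For densities the choice does not matter, since we bound $H_B$ from below and $\bar H_B$ from above. Define
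\[
\theta(B)=\min\Big\{1,\gamma\Big(1-\frac{\log B}{\log A}\Big)\Big\}\ \text{ if }B<A,\qquad\theta(B)=0\ \text{ otherwise}.
\]

\begin{theorem}\label{thm:lb1}
Let $d\ge3$. For every method there is an $f\in\sF$ such that, with the Gaussian oracle,
\[
\underline\delta(H_B)\ge\theta(B)-\frac{C}{\log B}\qquad\text{for all }B\ge4 .
\]
\end{theorem}

\begin{theorem}\label{thm:lb2}
If $\gamma\ge1$ and $A\ge C$, then $\Lambda\ge cA^{1-1/\gamma}\log A$, already for the Gaussian oracle.
\end{theorem}

\paragraph{Proof Sketch.}
\textbf{Functions Construction.} We add rescaled copies of one radial profile, with radii $q^{-k}$ and centers $z_k$, where $q^{2\gamma}\asymp A$. Each copy has a flat bottom that contains all later centers. Every term then increases along rays from $z=\lim z_k$, so the class conditions can be checked term by term.

\textbf{Divergence Decomposition.} We choose the centers one at a time. The reference for $z_{k+1}$ is the sum of the terms that are already fixed. The divergence from this reference has a bound that depends on $z_{k+1}$ and on no later center. So an error forced at one scale survives all later choices. Averaging over $z_{k+1}$ gives a center that is hard for almost all horizons in a window of ratio $q^2$. Appendix~\ref{app:lb} has the details.

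\section{Upper Bounds}\label{sec:ub}

The upper bounds need only bounded variance.

\begin{theorem}\label{thm:ub1}
Let $d\ge3$ and $B\ge4$. There is a method such that, for every $f\in\sF$ and every oracle,
\[
\overline\delta(\bar H_B)\le\theta(B)+C\,\frac{\log\log B}{\log B}.
\]
\end{theorem}

\begin{theorem}\label{thm:ub2}
If $d\le5$ under RSI, or $d\le3$ under QC+QG, then $\Lambda\le C$. In all other dimensions, $\Lambda\le A^{1-1/\gamma}(\log A)^C$ for $A\ge C$.
\end{theorem}

The intuition in Section~\ref{sec:intro} assumes that wells are round. In general a sublevel set is only star-shaped. It may be a long thin spike, which is hard to find, and a point in it may be no closer to $z$ than the points we had before. So we measure knowledge of $z$ by the volume of a convex body $K\ni z$, instead of by a distance. The method alternates two steps.

\textbf{Searching.} We draw about $q^d$ points from $K$ and run a knockout tournament in which nearby points are compared by line integrals. If $K$ has radius $r$, accuracy $h$ costs about $\sigma^2r^2q^{d-2}/h^2$ queries. The search succeeds unless the target sublevel set fills less than a fraction $q^{-d}$ of $K$.

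\textbf{Cutting.} For two points $x,y$, let $p_t=x+t(y-x)$ and define the affine function
\[
\ell_{x,y}(w)=\int_0^1\langle\nabla f(p_t),w-p_t\rangle\,dt .
\]
The class conditions and an integration by parts give, respectively,
\begin{equation}\label{eq:cut}
\ell_{x,y}(z)\le0,\qquad \ell_{x,y}(y)=\int_0^1f(p_t)\,dt-f(x).
\end{equation}
Hence a low point $x$ lets us separate $y$ from $z$, unless $f$ is low on most of the segment $[x,y]$. Repeated cuts shrink $K$ to about the volume of a sublevel set. So if a search fails at one horizon, then $K$ loses a factor $q^d$ of its volume as soon as a much lower point is found. Smoothness limits the total loss by time $T$ to order $T^{d/2}$. This limits how often searches can fail.

One difficulty remains. Over infinitely many horizons some estimated cuts will be wrong, and a single wrong cut could exclude $z$ forever. We therefore store only the pairs $(x,y)$, whose exact cuts are always valid by \eqref{eq:cut}. All cuts are estimated again each time the budget doubles. Old cuts are cheap to estimate, and a wrong estimate spoils only one epoch. Appendix~\ref{app:ub} gives the algorithm and its analysis.

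\section{Conclusion}

In low dimension, a function that is hard at some horizons must be easy at others. We found the exact proportion for RSI and for QC+QG, and the dimensions, six and four, from which hardness can persist. The results are asymptotic in $T$, count only oracle calls, and assume a unique minimizer. Their constants depend on $d$. We do not know the exact power of $\log A$ in $\Lambda$, or whether a method with bounded memory can achieve Theorem~\ref{thm:ub1}.

\appendix

\section{Complete Proofs of Theorems~\ref{thm:lb1} and~\ref{thm:lb2}}\label{app:lb}

In all appendices we replace $f(x)$ by $\mu\sigma^{-2}(f(\sigma x/\mu)-f^*)$. Thus $\mu=\sigma=1$, $L=\kappa$ and $f^*=0$. We write $\Ball(x,r)$ for a closed ball.

Theorem~\ref{thm:lb1} is trivial if $A\le B$, and also if $B<A$ with $A$ bounded by a constant. So we assume that $A$ is large in terms of $d$.

\subsection{Functions Construction}

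Let $q=c_0A^{1/(2\gamma)}$ for a small constant $c_0\le1$. Then $q$ is large. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
\begin{align*}
\text{RSI:}&\quad\lambda=q^{(d+2)/2},&\Phi(s)&=\lambda\chi(s)+\int_0^s2t\,\chi(t)\big(1-\chi(\tfrac{t}{4q})\big)\,dt;\\
\text{QC+QG:}&\quad\lambda=5q^2,&\Phi(s)&=\lambda\chi(s)s^{2\tau}.
\end{align*}
In both cases $\lambda\le5c_0\kappa$ and $q^d/\lambda\asymp A$. The profile $\Phi$ is smooth and nondecreasing, vanishes on $[0,1]$, and has $\Phi(2)\ge\lambda$. Moreover,
\begin{equation}\label{eq:profile}
|\Phi''(s)|+\frac{\Phi'(s)}s\le\frac{C\lambda}s\quad(s>0),\qquad
\Phi'(s)\le\frac{C\lambda q^{1-d/2}}{\min\{s,q\}}\quad(s\ge2).
\end{equation}
For RSI, these hold because the integrand is supported on $[1,8q]$, is at most $2t$ and has a bounded derivative, while $\lambda q^{-d/2}=q$. For QC+QG, we have $\tau\le q^{1-d/2}\le q^{-1/2}$. Hence $2\tau\le1$ and $q^{2\tau}\le C$, and \eqref{eq:profile} follows from $\Phi'(s)=2\tau\lambda s^{2\tau-1}$ for $s\ge2$.

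Let $\rho_k=q^{-k}$ for $k\in\mathbb Z$. Call a sequence of centers \emph{admissible} if $z_k=0$ for $k\le0$ and $\norm{z_{k+1}-z_k}\le\rho_k/4$ for all $k$. Its limit $z$, and each $z_i$ with $i\ge k$, lie in $\Ball(z_k,\rho_k/2)$. Set
\[
s_k(x)=\frac{\norm{x-z_k}}{\rho_k},\qquad g_k=\rho_k^2\,\Phi(s_k),\qquad f=\sum_{k\in\mathbb Z}g_k,\qquad f_k=\sum_{i\le k}g_i .
\]

\begin{lemma}
If $c_0$ is small enough, every admissible sequence gives a function $f\in\sF$ with minimizer $z$.
\end{lemma}
\begin{proof}
On a bounded set, $g_k$ vanishes for all sufficiently negative $k$. Also $g_k(z)=0$ and $\norm{\nabla g_k}\le C\lambda\rho_k$. So the series and its gradient converge locally uniformly, and $f(z)=0$.

The Hessian of $g_k$ has eigenvalues $\Phi''(s_k)$ and $\Phi'(s_k)/s_k$. It vanishes unless $s_k\ge1$, in which case $\rho_k/2\le\norm{x-z}\le2\norm{x-z_k}$. By \eqref{eq:profile},
\[
\sum_k\norm{\nabla^2g_k(x)}\le C\lambda\sum_{k:\ \rho_k\le2\norm{x-z}}\frac{\rho_k}{\norm{x-z}}\le C\lambda\le\kappa .
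\]
Thus all finite partial sums are $\kappa$-smooth, and so is $f$. Since $\norm{z-z_k}\le\rho_k/2$, we also have
\begin{equation}\label{eq:radial}
\langle\nabla g_k(x),x-z\rangle\ge\rho_k^2\Phi'(s_k)(s_k-\tfrac12)\ge\tfrac12\rho_k^2s_k\Phi'(s_k)\ge0 .
\end{equation}
Given $x\ne z$, choose $k$ with $3\rho_k\le\norm{x-z}<3q\rho_k$. Then $5/2\le s_k\le4q$, so $f(x)\ge\lambda\rho_k^2>0$.

For RSI, this $k$ has $\Phi'(s_k)=2s_k$. By \eqref{eq:radial},
\[
\langle\nabla f(x),x-z\rangle\ge2\rho_k^2s_k(s_k-\tfrac12)\ge\rho_k^2(s_k+\tfrac12)^2\ge\norm{x-z}^2 .
\]
For QC+QG, we get $f(x)\ge5q^2\rho_k^2\ge\frac12\norm{x-z}^2$. Finally $s\Phi'(s)\ge2\tau\Phi(s)$, so summing \eqref{eq:radial} over all indices gives $\tau$-QC.
\end{proof}

\subsection{Oracle Construction and Information-Theoretic Tools}

Fix a method and use the Gaussian oracle. Put
\[
h_k=\lambda\rho_{k+1}^2,\qquad T_k=\frac{q^d}{\lambda^2\rho_{k+1}^2},\qquad\text{so that}\quad h_kT_k\asymp A,\quad T_{k+1}=q^2T_k .
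\]

\begin{lemma}\label{lem:step}
Let $k\ge0$, fix $(z_i)_{i\le k}$, and let $v$ be uniform in $\Ball(z_k,\rho_k/4)$. For each $T$ there are nonnegative functions $I_T(v)$ and $O_T(v)$ with
\[
\E_vI_T(v)\le CT/T_k,\qquad\E_vO_T(v)\le(8/q)^d,
\]
and with the following property. If $O_T(v)\le1/2$, then every admissible continuation with $z_{k+1}=v$ has $\epsilon_T\ge\frac14h_ke^{-2I_T(v)}$.
\end{lemma}
\begin{proof}
Write $s=\norm{x-v}/\rho_{k+1}$. For every continuation,
\[
\norm{\nabla f(x)-\nabla f_k(x)}\le\sum_{i>k}\rho_i\Phi'(s_i(x))\le D_v(x):=C\lambda\rho_{k+1}\Big(\mathbf 1\{s\le4\}+\frac{q^{1-d/2}}{\min\{s,q\}}\Big).
\]
For $s\le4$ this uses $\Phi'\le C\lambda$. For $s>4$ it uses $s_i(x)\ge s/2\ge2$ and \eqref{eq:profile}. For any fixed $x$ we have $\fP_v(s\le t)\le(4t/q)^d$. As $d\ge3$, this gives $\E_v\min\{s,q\}^{-2}\le Cq^{-2}$. Hence $\E_vD_v(x)^2\le C/T_k$.

Let $\Q$ and $\fP$ be the laws of the transcript and output of the horizon-$T$ algorithm under $f_k$ and $f$. The law $\Q$ does not depend on $v$. With $x_t$ denoting the queries, the chain rule for relative entropy gives
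\[
\KL(\Q,\fP)=\frac d2\,\E_\Q\sum_t\norm{\nabla f(x_t)-\nabla f_k(x_t)}^2\le I_T(v):=\frac d2\,\E_\Q\sum_tD_v(x_t)^2 .
\]
Let $\mathcal E=\{\norm{\hat x_T-v}\ge2\rho_{k+1}\}$ and $O_T(v)=1-\Q(\mathcal E)$. Both averages in the statement follow from Fubini's theorem. By data processing, $\KL(\Q,\fP)\ge\Q(\mathcal E)\ln(1/\fP(\mathcal E))-\ln2$. If $\Q(\mathcal E)\ge1/2$, then $\fP(\mathcal E)\ge\frac14e^{-2I_T(v)}$. On $\mathcal E$ we have $f(\hat x_T)\ge g_{k+1}(\hat x_T)\ge h_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
We choose the centers in order. Call an integer $T\in(T_{k-1},T_k]$ exceptional for $v$ if $I_T(v)>1$ or $O_T(v)>1/2$. By Markov's inequality,
\[
\E_v\sum_{T\text{ exceptional}}\frac1T\le\sum_{T_{k-1}<T\le T_k}\Big(\frac C{T_k}+\frac{2(8/q)^d}T\Big)\le C .
\]
Let $z_{k+1}$ be a point $v$ for which the sum is at most $C$. This defines $f$, independently of $B$.

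Every other $T$ in the window has $\epsilon_T\ge h_k/(4e^2)$, so it lies in $H_B$ when $T>CBT_k/A$. Hence, for $B<A$ and large $k$,
\[
\sum_{T\in H_B\cap(T_{k-1},T_k]}\frac1T\ \ge\ \min\{2\ln q,\ \ln(A/B)\}-C .
\]
Each window has logarithmic length $2\ln q$, and $c\ln A\le2\ln q\le(\ln A)/\gamma$. Therefore $\underline\delta(H_B)\ge\theta(B)-C/\log A\ge\theta(B)-C/\log B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $U_k=\lceil T_k\rceil$ and $V_k=\lceil c_1T_k\ln q\rceil$. By Markov's inequality, we can choose $z_{k+1}$ so that $O_T\le1/2$ and $I_T\le CT/T_k$ for both $T\in\{U_k,V_k\}$, where $C$ does not depend on $c_1$. For small $c_1$ and large $k$, Lemma~\ref{lem:step} gives $\epsilon_{U_k}\ge ch_k$ and $\epsilon_{V_k}\ge h_k/(4q)$.

Let $T_k\le T\le T_{k+1}$. If $T\le V_k$, then $T\bar\epsilon_T\ge T_k\epsilon_{V_k}\ge cA/q$. Otherwise $T\bar\epsilon_T\ge V_k\epsilon_{U_{k+1}}\ge cAq^{-2}\ln q$. Since $q^2\asymp A^{1/\gamma}$, both bounds are at least $cA^{1-1/\gamma}\log A$.
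\end{proof}

\section{Complete Proofs of Theorems~\ref{thm:ub1} and~\ref{thm:ub2}}\label{app:ub}

Let $d\ge3$ and $a=\log A$. Both theorems will follow from one statement.

\begin{proposition}\label{prop:main}
There are constants $C_0,C_1,C_2$, depending only on $d$, with the following property. Let $2\le b\le n$ be integers with $b\ge C_0\log n$. Write $m^\circ=m-C_1\log(m+n)$ and
\[
\vartheta=\gamma\,\sup\Big\{\frac{m-b+13}{m^\circ}:\ m\in\mathbb N,\ m>b,\ m^\circ\le a\Big\},\qquad\sup\emptyset=0 .
\]
Then some method has $\overline\delta(\bar H_B)\le\vartheta+C/n$ for every $f\in\sF$, every oracle and every $B\ge C_2n^62^b$.
\end{proposition}

We fix $C_1$ first and then take $C_0$ large. For $m\ge b$ we have $m\ge\frac12C_0\log(m+n)$, and in particular $m^\circ\ge m/2$.

\paragraph{Additional Notation.}
For the analysis we place the origin at $z$. The algorithm does not know this origin. Under RSI put $\alpha=2$, $\nu=1$ and $\tau=1/\kappa$. Under QC+QG put $\alpha=1$ and $\nu=\tau/2$. In both cases $\gamma=(d-2)/(2\alpha)$, and $f$ is $\nu$-RSI, $\tau$-QC and $1$-QG. The sets $S_h=\{f\le h\}$ are star-shaped about $0$. So for every measurable $P$,
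\begin{equation}\label{eq:star}
\vol(S_h\cap tP)\le t^d\vol(S_h\cap P)\qquad(t\ge1).
\end{equation}
The elementary subroutines are analyzed in Appendix~\ref{app:tech}.

\subsection{Cuts and Bodies}

A \emph{cut} is a triple $\xi=(x_\xi,y_\xi,h_\xi)$ of two points and a positive number. Its affine function $\ell_\xi=\ell_{x_\xi,y_\xi}$ can be written as
\[
\ell_\xi(w)=\langle G,w-x_\xi\rangle-\langle G',y_\xi-x_\xi\rangle,\qquad G=\int_0^1\nabla f(p_t)\,dt,\quad G'=\int_0^1t\,\nabla f(p_t)\,dt .
\]
Replacing $G,G'$ by the estimates of Lemma~\ref{lem:segment} gives $\hat\ell_\xi$. We call $\hat\ell_\xi$ \emph{accurate} if both estimates have error at most $\sqrt{h_\xi}$. For a list $\sL$ of cuts, a center $u$, a radius $r$ and a height $h$, define
\begin{align*}
s_\xi(u)&=h+h_\xi+\norm{x_\xi-u}^2+\norm{y_\xi-u}^2,\\
K(\sL,u,r,h)&=\{w\in\Ball(u,2r):\ \hat\ell_\xi(w)\le15s_\xi(u)\text{ for all }\xi\in\sL\},\\
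P(\sL,r,h)&=\{w\in\Ball(0,r):\ \ell_\xi(w)\le s_\xi(0)\text{ for all }\xi\in\sL\}.
\end{align*}
The algorithm works with $K$, and the analysis tracks the \emph{exact body} $P$. The exact body involves no estimates. It shrinks when cuts are added and when $r$ or $h$ decreases.

\begin{lemma}\label{lem:sandwich}
We always have $\Ball(0,\min\{r,\sqrt h/\kappa\})\subseteq P$. If $\norm u\le r\le\sqrt{2h}$ and all estimates are accurate, then $|\hat\ell_\xi-\ell_\xi|\le6s_\xi(u)$ on $\Ball(u,2r)$, and
\[
P\subseteq K\subseteq189P .
\]
\end{lemma}
\begin{proof}
Let $D=\max\{\norm{x_\xi},\norm{y_\xi}\}$. Then $\norm G\le\kappa D$, and $\ell_\xi(0)\le0$ by \eqref{eq:cut}. So $\ell_\xi(w)\le\kappa D\norm w\le D^2+\kappa^2\norm w^2$, which proves the first claim.

On $\Ball(u,2r)$, accuracy gives
\[
|\hat\ell_\xi-\ell_\xi|\le\sqrt{h_\xi}\,\big(2r+2\norm{x_\xi-u}+\norm{y_\xi-u}\big)\le6s_\xi(u).
\]
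Since $\norm u^2\le2h$, the numbers $s_\xi(u)$ and $s_\xi(0)$ are within a factor $9$ of each other. Hence $P\subseteq K$. If $w\in K$, then $\norm w\le3r$ and $\ell_\xi(w)\le21s_\xi(u)\le189s_\xi(0)$. As $\ell_\xi$ is affine and $\ell_\xi(0)\le0$, we get $w/189\in P$.
\end{proof}

\subsection{The Algorithm}

Let $M=\max\{b,\lceil\log(n^2/\tau^2)\rceil\}$. Epoch $j$ has nominal budget $T=2^j$. For levels $b\le m\le M$, put $\bar m=m+n$ and
\[
h_m=\frac{2^m}T,\qquad
r_m=\begin{cases}n/\sqrt T&\text{(RSI)},\\ \sqrt{2h_m}&\text{(QC+QG)},\end{cases}\qquad
q_m=\Big(\frac{2^{\alpha m}}{\bar m^9}\Big)^{1/(d-2)},\qquad N_m=\lceil mq_m^d\rceil .
\]
For large $C_0$ we have
\begin{equation}\label{eq:radii}
q_m>1,\qquad r_m^2\le2h_m,\qquad r_m^2/h_m^2\le\bar m^2\,2^{-\alpha m}\,T .
\end{equation}
The first epoch $j_0$ is chosen so that $2^{j_0}\ge32\kappa^22^M+\sum_mN_m$. All heights are then at most $1/(32\kappa^2)$.

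\begin{algorithm}[ht]
\caption{Epoch $j$. Only the list $\sL$, empty before epoch $j_0$, is kept between epochs.}\label{alg}
\begin{algorithmic}
\STATE Estimate each $\xi\in\sL$ with $\lceil\sqrt{T/h_\xi}\rceil$ fresh queries.
\STATE Let $u$ be the output of the SGD of Lemma~\ref{lem:sgd}(a) after $T$ steps.
\STATE Let $x$ be the output of the SGD of Lemma~\ref{lem:sgd}(b) on $K(\sL,u,r_M,h_M)$, with $r=r_M$.
\FOR{$m=M,M-1,\dots,b+1$}
\STATE Under QC+QG, set $u\gets x$. Below, $K$ is the current set $K(\sL,u,r_m,h_m)$.
\FOR{$m^2$ repetitions}
\STATE Draw $w$ uniformly from $K$. Let $y$ be the midpoint of $w$ and the centroid of $K$.
\STATE Add $(x,y,h_m)$ to $\sL$, and estimate it with $\lceil\sqrt{T/h_m}\rceil$ queries.
\ENDFOR
\STATE Draw $N_m$ independent uniform points from $K$.
\STATE Let $x$ be the winner of their tournament (Lemma~\ref{lem:tournament}), with $\delta=h_m/\bar m^2$.
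\ENDFOR
\STATE \textbf{return} $X_j=x$. If any set $K$ has zero volume, end the epoch at once with $X_j=u$.
\end{algorithmic}
\end{algorithm}

\paragraph{Number of queries.}
Each cut present in epoch $j$ has $h_\xi T=2^k$ for an integer $k>b$. A given $k$ arises from at most one epoch for each level $m\le k$, hence from at most $k^3$ cuts. The cuts therefore cost at most $2T\sum_kk^32^{-k/2}\le CT$ queries. By Lemma~\ref{lem:tournament} and \eqref{eq:radii}, the tournament at level $m$ costs at most $C(N_m+T/\bar m^2)$. So epochs $j_0,\dots,j$ together use at most $C2^j$ queries.

\paragraph{Clean epochs.}
At level $m$, let $K_0\supseteq\dots\supseteq K_{m^2}$ be the successive bodies, let $x$ be the point with which the level starts, and put
\[
Y=\Big\{y\in K_0:\ \int_0^1f(x+t(y-x))\,dt\le400h_m\Big\}.
\]
Call the epoch \emph{clean} if the following conditions hold.
\begin{enumerate}
\item[(i)] All its estimates of cuts are accurate.
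\item[(ii)] The two SGD runs give $\norm u\le r_M$ and $f(x)\le h_M$.
\item[(iii)] At each level, if $\vol K_{m^2}>2^{d+1}\vol Y$, then at least $m^2/4$ of the points $y$ lie outside $Y$.
\item[(iv)] At each tournament, if $\vol(K\cap S_{h_m/4})\ge q_m^{-d}\vol K$, then the winner lies in $S_{h_{m-1}}$.
\end{enumerate}

\begin{lemma}\label{lem:clean}
For all large $j$, epoch $j$ is clean with probability at least $1-C/n$.
\end{lemma}
\begin{proof}
(i) When a cut is created, both of its points lie in $\Ball(u,2r_m)$. So $\kappa^2\norm{x_\xi-y_\xi}^2\le32\kappa^2h_\xi\le1$. By Lemma~\ref{lem:segment} and Chebyshev's inequality, a cut with $h_\xi T=2^k$ is inaccurate with probability at most $8\cdot2^{-k/2}$. The total is at most $8\sum_{k>b}k^32^{-k/2}\le C/n$.

(ii) Lemma~\ref{lem:sgd}(a) gives $\fP(\norm u>r_M)\le C/n^2$. Suppose that $\norm u\le r_M$ and the old cuts are accurate. Then $0\in K\subseteq\Ball(0,3r_M)$. Also $\kappa r_M\le1/4$ and $T\ge\tau^{-2}$, so Lemma~\ref{lem:sgd}(b) applies. It gives
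\[
\fP(f(x)>h_M)\le\frac{10r_M}{\tau\sqrt T\,h_M}\le\frac{15}{\tau2^{M/2}}\le\frac{15}n .
\]

(iii) Given the past, $y$ is uniform on a set of volume $2^{-d}\vol K$. As long as $\vol K>2^{d+1}\vol Y$, it lies in $Y$ with conditional probability at most $1/2$. By the Azuma--Hoeffding inequality, the condition fails at level $m$ with probability at most $e^{-m^2/8}$.

(iv) Under the stated hypothesis, the sample misses $S_{h_m/4}$ with probability at most $e^{-m}$. By Lemma~\ref{lem:tournament} and Markov's inequality, the winner exceeds the best sampled value by more than $h_m/4$ with probability at most $C/\bar m^2$.

Summed over $m>b$, the bounds in (iii) and (iv) are at most $C/n$.
\end{proof}

\subsection{Counting the Failed Searches}

Say that a clean epoch \emph{stalls at level $m$} if $m$ is the first level it processes whose winner has $f(x)>h_{m-1}$. Up to and including that level, each level $m'$ starts with
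\begin{equation}\label{eq:inv}
f(x)\le h_{m'},\qquad\norm u\le r_{m'} .
\end{equation}
Under QC+QG, the second inequality follows from the first by quadratic growth. So Lemma~\ref{lem:sandwich} applies to every body formed up to that point, and each has positive volume. In particular, a clean epoch that does not stall returns $f(X_j)\le2^{b-j}$.

For a stalled epoch $j$, let $m_j$ be the level of the stall, let $h^{(j)}=2^{m_j-j}$ be its height, and let $P_j$ be the exact body at the failed tournament.

\begin{lemma}\label{lem:stall}
If $C_1$ is large enough, every stalled epoch $j$ satisfies $m_j^\circ\le a$ and
\[
\vol(P_j\cap S_{h^{(j)}/4})\le Cq_{m_j}^{-d}\vol P_j .
\]
\end{lemma}
\begin{proof}
Write $m=m_j$. By (iv), $\vol(K\cap S_{h_m/4})<q_m^{-d}\vol K$. Lemma~\ref{lem:sandwich} turns this into the displayed bound.

Next, $0\in K\subseteq\Ball(0,3r_m)$ and $f(w)\le\frac\kappa2\norm w^2$. So $tK\subseteq K\cap S_{h_m/4}$ when $t^2=\min\{1,h_m/(18\kappa r_m^2)\}$. It follows that $t<1/q_m<1$. By \eqref{eq:radii}, $q_m^2\le18\kappa\bar m^22^{(1-\alpha)m}$, that is,
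\[
\Big(\frac{2\alpha}{d-2}+\alpha-1\Big)m\le\log\kappa+C\log\bar m .
\]
The coefficient is $\frac{d+2}{d-2}$ under RSI and $\frac2{d-2}$ under QC+QG. Finally, $b<m\le M$ gives $m\le\log\tau^{-2}+2\log n+1$. Together these show that $m\le a+C\log\bar m$.
\end{proof}

The next lemma is the main step. It shows that each stall is followed by a loss of volume.

\begin{lemma}\label{lem:drop}
If $i<j$ are stalled epochs with $h^{(i)}\ge2^{13}h^{(j)}$, then $\vol P_j\le Cq_{m_i}^{-d}\vol P_i$.
\end{lemma}
\begin{proof}
Consider level $m=\max\{m_j,m_i-13\}$ of epoch $j$. It satisfies \eqref{eq:inv}, and its height $h=2^{m-j}$ is at most $2^{-13}h^{(i)}$. Let $x,K_0,\dots,K_{m^2},Y$ refer to this level, and let $Q=189P_i$.

\emph{The set $Q$ contains $x$ and $K_0$.} The point $x$ lies in the last body of level $m+1$, or in the body used by SGD if $m=M$. The exact counterparts of that body and of $K_0$ have all the cuts of $P_i$, and no larger height or radius. So they lie in $P_i$. Lemma~\ref{lem:sandwich} now gives the claim.

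\emph{A point $y\notin Y$ removes a constant fraction of the body.} By \eqref{eq:cut} and $f(x)\le h$, the new cut has $\ell_\xi(y)>399h$. Also $s_\xi(u)\le2h+8r_m^2\le18h$. Therefore
\[
\hat\ell_\xi(y)\ge\ell_\xi(y)-6s_\xi(u)>15s_\xi(u),
\]
and the cut removes a closed half-space that contains $y$. The point $y$ is the centroid of $(w+K)/2\subseteq K$. By the theorem of \citet{grunbaum}, a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. So the cut removes at least $2^{-d}e^{-1}\vol K$. With (iii), this gives
\begin{equation}\label{eq:aftercuts}
\vol K_{m^2}\le2^{d+1}\vol Y+e^{-cm^2}\vol Q .
\end{equation}

\emph{The set $Y$ is small.} Let $y\in Y$. By Markov's inequality, the set of $t\in[\frac12,1]$ with $f(x+t(y-x))\le1600h$ has measure at least $1/4$. The corresponding points lie in the convex set $Q$, and $1600h\le h^{(i)}/4$. By Fubini's theorem, \eqref{eq:star} and Lemma~\ref{lem:stall},
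\[
\tfrac14\vol Y\le\int_{1/2}^1t^{-d}\vol(Q\cap S_{h^{(i)}/4})\,dt\le Cq_{m_i}^{-d}\vol P_i .
\]

Since $\log q_{m_i}\le2(m+13)$, we also have $e^{-cm^2}\le Cq_{m_i}^{-d}$. So \eqref{eq:aftercuts} gives $\vol K_{m^2}\le Cq_{m_i}^{-d}\vol P_i$. Finally, $m\ge m_j$, so $P_j$ lies in the exact counterpart of $K_{m^2}$, and hence in $K_{m^2}$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $p_j=\fP(f(X_j)>2^{b-j})$. If $C_1$ is large enough, then
\[
\limsup_{J\to\infty}\frac1J\sum_{j=j_0}^Jp_j\le\vartheta+C/n .
\]
\end{lemma}
\begin{proof}
Fix a run of the algorithm with at least one stalled epoch up to $J$. Let $j_1$ be the last of them. Given $j_s$, let $j_{s+1}$ be the last earlier stalled epoch whose height is at least $2^{13}h^{(j_s)}$. Stop when there is none.

Consider a stalled epoch $j\le j_s$ that comes after $j_{s+1}$, if the latter exists. It satisfies
\[
2^{b-j}<h^{(j)}<2^{13+m_{j_s}-j_s}.
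\]
So there are at most $m_{j_s}-b+13$ such epochs.

By Lemma~\ref{lem:sandwich}, each $P_j$ with $j\le J$ contains $\Ball(0,2^{-J/2}/\kappa)$. It also lies in $\Ball(0,1)$. Applying Lemma~\ref{lem:drop} to consecutive selected epochs therefore gives
\[
\sum_{s\ge2}\big(\log q_{m_{j_s}}-C\big)\le\frac J2+\log\kappa .
\]
We have $2\gamma(\log q_m-C)\ge m^\circ$ for large $C_1$. Hence $\sum_{s\ge2}m_{j_s}^\circ\le\gamma(J+2\log\kappa)$. By Lemma~\ref{lem:stall} and the definition of $\vartheta$, we also have $m_{j_s}-b+13\le(\vartheta/\gamma)m_{j_s}^\circ$. So in every run, at most $\vartheta(J+2\log\kappa)+M+13$ epochs up to $J$ stall. Take expectations and add the probabilities from Lemma~\ref{lem:clean}.
\end{proof}

\subsection{From Random Epochs to Fixed Horizons}

The successful epochs are random, and the error in the other epochs may be large. We now combine independent runs to control the expected error at fixed horizons.

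\begin{proof}[Proof of Proposition~\ref{prop:main}]
We may assume that $\vartheta\le1$. Call $j$ \emph{good} if $j\ge j_0$ and $p_j\le1-1/n$. After each maximal block of $k$ consecutive indices that are not good, mark the next $\lfloor k/n\rfloor$ indices. Call an index \emph{safe} if it is good and unmarked. These notions are deterministic, and the method will not use them. By Lemma~\ref{lem:count}, the upper limit of the fraction of unsafe indices in $\{1,\dots,J\}$ is at most
\begin{equation}\label{eq:unsafe}
\frac{1+1/n}{1-1/n}\Big(\vartheta+\frac Cn\Big)\le\vartheta+\frac{C'}n ,
\end{equation}
where $C'$ depends only on $d$.

\emph{The method.} Given an integer $J'$, put $j_*=\lfloor J'/2\rfloor$. Let the incumbent $W_{j_*}$ be the output of Lemma~\ref{lem:sgd}(a) after $2^{J'}$ steps. For $j=j_*+1,\dots,J'$, run
\[
n_j=2n^2(J'-j+1)
\]
independent copies of Algorithm~\ref{alg} through epochs $j_0,\dots,j$. Each output $X_j$ in turn duels the incumbent with $n_j^22^j$ queries (Appendix~\ref{app:tech}), and the winner becomes the incumbent. Let $W_j$ be the incumbent after these duels. Return $W_{J'}$.

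The cost is at most $C\sum_jn_j^32^j\le C_3n^62^{J'}$ for a constant $C_3$. At horizon $T'$ we use the largest $J'$ with $C_3n^62^{J'}\le T'$. If this gives $j_*<j_0$, we return any point.

\emph{One stage.} Let $J'$ be large, and put $R_j=(2^j\,\E f(W_j))^{1/2}$. Lemma~\ref{lem:sgd}(a) and smoothness give $R_{j_*}\le1$. All contestants lie within distance $J'+C$ of the starting point of SGD. Every duel uses at least $2^{J'/2}$ queries, so Lemma~\ref{lem:duel} applies.

Condition on $W_{j-1}$ and on the challengers of stage $j$, and let $F$ be the smallest value of $f$ among them. Apply Lemma~\ref{lem:duel} from the first duel of a best contestant onward. By Minkowski's inequality, each duel adds at most $4/(n_j2^{j/2})$ to the square root of the expected value. Hence $R_j\le(2^j\,\E F)^{1/2}+4$.

Always $F\le f(W_{j-1})$. If $j$ is good, then all challengers exceed $2^{b-j}$ with probability at most $e^{-n_j/n}$, independently of $W_{j-1}$. Therefore
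\begin{align}
R_j+10&\le\sqrt2\,(R_{j-1}+10)&&\text{for all }j,\label{eq:rec1}\\
R_j&\le2^{b/2}+4+\sqrt2\,e^{-n(J'-j+1)}R_{j-1}&&\text{for good }j.\label{eq:rec2}
\end{align}

\emph{All stages.} Let $J\in(j_*,J']$ be safe, and let $j\in(j_*,J]$ be good. Let $j^-$ be the largest index below $j$ that is good or equals $j_*$. Since $J$ is unmarked, $j-j^-\le n(J-j+1)$. By \eqref{eq:rec1} and \eqref{eq:rec2},
\[
R_j\le2^{b/2}+4+(\sqrt2/e)^{n(J-j+1)}(R_{j^-}+10)\le2^{b/2}+9+\tfrac12R_{j^-}.
\]
By induction, $R_J\le C2^{b/2}$. Applying \eqref{eq:rec1} to the remaining stages gives
\begin{equation}\label{eq:final}
\E f(W_{J'})\le C2^{b-J}.
\end{equation}
If $J\le j_*$, then \eqref{eq:final} follows directly from $R_{j_*}\le1$ and \eqref{eq:rec1}.

Thus, for every large safe $J$, the bound \eqref{eq:final} holds for all $J'\ge J$. So $T\bar\epsilon_T\le C_2n^62^b$ for all $T\in[C_3n^62^J,C_3n^62^{J+1})$, with a suitable $C_2$. Each such interval has logarithmic length $\ln2$, and \eqref{eq:unsafe} completes the proof.
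\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub1}]
The claim is trivial for bounded $B$, so let $B$ be large. Take $n=b$, where $b$ is the largest integer with $C_2b^62^b\le B$. For a suitable $\eta=C\log\log B/\log B\le1/2$, we have $b\ge(1-\eta)\log B$ and $13\le\eta b$, and $m^\circ\ge(1-\eta)m$ for $m>b$. Each $m$ in the definition of $\vartheta$ then has $b/m\ge(1-\eta)^2(\log B)/a$. Hence
\[
\frac{m-b+13}{m^\circ}\le\frac{1-b/m+\eta}{1-\eta}\le\Big(1-\frac{\log B}a\Big)_++C\eta .
\]
Since a density is at most one, Proposition~\ref{prop:main} gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub2}]
If a method has $\overline\delta(\bar H_B)<1$ on every instance, then $\Lambda\le B$. For $d\ge3$ and $\gamma<1$, Theorem~\ref{thm:ub1} provides such a method with $B$ depending only on $d$. For $d\le2$, apply the three-dimensional method to $f(x)+\frac12\norm y^2$ with $y\in\R^{3-d}$. This function belongs to the same class, and its oracle can be simulated.

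Now let $\gamma\ge1$ and let $a$ be large. Take $n=\lceil a\rceil$ and $b=\lceil(1-1/\gamma)a+C_4\log a\rceil$, with $C_4$ a large constant. The hypotheses of Proposition~\ref{prop:main} hold. Each $m$ in the definition of $\vartheta$ has $m\le2m^\circ\le2a$, so
\[
\frac{m-b+13}{m^\circ}=1-\frac{b-13-C_1\log(m+n)}{m^\circ}\le\frac1\gamma-\frac{\log a}a .
\]
Thus $\vartheta+C/n\le1-(\log a-C)/a<1$. It follows that $\Lambda\le C_2n^62^b\le A^{1-1/\gamma}(\log A)^C$.
\end{proof}

\section{Technical Results}\label{app:tech}

We keep the normalization and notation of Appendix~\ref{app:ub}.

\begin{lemma}\label{lem:sgd}
Let $T=2^j$.
\begin{enumerate}
\item[(a)] Fix a starting point $x_1$. Run SGD projected onto $\Ball(x_1,j)$, with steps $\eta_t=2/(\nu(t+t_0))$ and $t_0=2\kappa^2/\nu^2$. For all large $j$, the output $u=x_{T+1}$ satisfies $\E\norm u^2\le5/(\nu^2T)$.
\item[(b)] Run $T$ steps of SGD projected onto a compact convex set $K$, from a point of $K$, with step $\eta=r/\sqrt T$. Let $x$ be uniform among $x_1,\dots,x_T$. If $0\in K\subseteq\Ball(0,3r)$ and $\eta\kappa\le\tau/2$, then $\E f(x)\le10r/(\tau\sqrt T)$.
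\end{enumerate}
\end{lemma}
\begin{proof}
(a) For large $j$ the ball contains $0$. Let $e_t=\E\norm{x_t}^2$. Then
\[
e_{t+1}\le(1-2\nu\eta_t+\kappa^2\eta_t^2)e_t+\eta_t^2\le(1-\nu\eta_t)e_t+\eta_t^2 .
\]
Multiply by $(t+t_0)(t+t_0-1)$ and sum over $t$. This gives $T^2e_{T+1}\le t_0^2e_1+4T/\nu^2$.

(b) Sum the one-step inequality for $\norm{x_t}^2$, using $\tau$-QC and $\norm{\nabla f}^2\le2\kappa f$. This gives
\[
2\eta(\tau-\eta\kappa)\sum_{t\le T}\E f(x_t)\le9r^2+\eta^2T=10r^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:segment}
Query the points $x+t_i(y-x)$, where $t_i=(i-\frac12)/k$ and $1\le i\le k$, and let $g_i$ be the answers. The estimates $\hat G=\frac1k\sum_ig_i$ and $\hat G'=\frac1k\sum_it_ig_i$ of $G$ and $G'$ each have root mean square error at most $k^{-1/2}+\kappa\norm{y-x}/k$.
\end{lemma}
\begin{proof}
The noise contributes at most $k^{-1/2}$. The means of the estimates are the integrals $G$ and $G'$ with $\nabla f(p_t)$ replaced by $\nabla f(p_{t_i})$ on the $i$th subinterval. This replacement changes the gradient by at most $\kappa\norm{y-x}/k$.
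\end{proof}

Since $f(y)-f(x)=\langle G,y-x\rangle$, we can compare two points. In a \emph{duel} with $k$ queries, $x$ wins if $\langle\hat G,y-x\rangle\ge0$, and $y$ wins otherwise.

\begin{lemma}\label{lem:duel}
If $k\ge\kappa^2\norm{x-y}^2$, the winner $W$ satisfies
\[
\E f(W)\le\Big(\sqrt{\min\{f(x),f(y)\}}+4/\sqrt k\Big)^2 .
\]
\end{lemma}
\begin{proof}
Let $F$ be the smaller value and $F+\Delta$ the larger one. We may assume that $\Delta>0$. Quadratic growth gives $\norm{x-y}^2\le8F+4\Delta$. By Lemma~\ref{lem:segment}, the estimated difference has mean square error at most $(32F+16\Delta)/k$. Chebyshev's inequality gives
\[
\E f(W)-F\le\Delta\min\Big\{1,\frac{32F+16\Delta}{k\Delta^2}\Big\}\le\sqrt{\frac{32F}k}+\frac{16}k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tournament}
Let $d\ge3$ and $\delta\le1/\kappa$. Given points $w_1,\dots,w_N$ in a ball of radius $2r$, there is a tournament that uses at most $C(N+r^2N^{1-2/d}\delta^{-2})$ queries and whose winner $W$ satisfies $\E f(W)\le\min_if(w_i)+C\delta$.
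\end{lemma}
\begin{proof}
In round $i=0,1,\dots$ there are $\lceil N2^{-i}\rceil$ survivors, and we stop when one is left. Pair the survivors greedily, always taking a closest unpaired pair. An unpaired survivor advances. Among any $k\ge2$ points of the ball, two are within distance $Crk^{-1/d}$, by a volume comparison. As $d\ge3$, the squared lengths of the pairs sum to at most $Cr^2(N2^{-i})^{1-2/d}$.

Let $\delta_i=2^{-i/12}\delta$. A pair at distance $l$ duels with $1+\lfloor l^2/\delta_i^2\rfloor$ queries. Since $1-2/d\ge1/3$, the costs of the rounds are bounded by geometric series with the stated sum.

By Lemma~\ref{lem:segment}, each estimated difference in round $i$ has root mean square error at most $\delta_i+\kappa\delta_i^2\le2\delta_i$. Fix a best survivor at the start of the round. The best surviving value can increase only if this point loses, and then by at most the error of its duel. So the expected increase over all rounds is at most $2\sum_i\delta_i\le C\delta$.
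\end{proof}

\end{document}
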